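# CRITICAL HÖLDER EXPONENTS FOR THE APPROXIMATION OF THE SLOW ROBBINS–MONRO PROCESS BY SUMS OF INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

> Consider a Robbins–Monro process with coefficients $c/n$ that satisfies Kersting's conditions, with nondegenerate errors at the root $\theta$ and $A=cM'(\theta)<\frac12$. Then $n^A(X_n-\theta)$ has a limit $Z$. For every $\kappa<1/(2-2A)$ we construct such a process, with a $\kappa$-Hölder regression function $M$, for which $Z$ is almost surely a dyadic rational. For this process the analogue of Kersting's approximation, centred by any functions of $Z$, fails under every coupling. If $M$ is Hölder near $\theta$ of order greater than $1/(2-2A)$, the approximation holds and $Z$ has a density. For $A\le\frac14$, under stronger assumptions on the errors, an explicit example shows that the critical exponent becomes $\frac12$.

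## 1. Introduction

Let $(H_x)_{x\in\mathbb R}$ be distributions with means $M(x)$ and quantile functions $F_x^{-1}$, and let $M(\theta)=0$. The process of Robbins and Monro (1951) with gain $c>0$ is
$$X_{n+1}=X_n-cn^{-1}Y_n .$$
Here $EX_1^2<\infty$, and $Y_n$ has law $H_{X_n}$ given the past. We keep the hypotheses of Kersting (1977), with his numbering.

CONDITION 1. $M$ grows at most linearly: $|M(x)|\le C(1+|x|)$.

CONDITION 2. $M(x)$ has the sign of $x-\theta$.

CONDITION 3. $|M|$ is bounded away from zero on compact sets not containing $\theta$.

CONDITION 4. The variances of the $H_x$ are bounded.

CONDITION 5. The map $x\mapsto H_x$ is weakly continuous.

CONDITION 6. Near $\theta$, $M(x)=\alpha(x-\theta)+O(|x-\theta|^{1+\beta})$, where $\alpha,\beta>0$.

CONDITION 7. Near $\theta$, $\|F_x^{-1}-F_\theta^{-1}\|^2_{L^2(0,1)}=O(|x-\theta|^\gamma)$, where $0<\gamma\le2$.

Put $A=c\alpha$, and let $\sigma^2$ be the variance of $H_\theta$. Kersting's construction takes independent uniform variables $\omega_n$, independent of $X_1$, and sets $Y_n=F_{X_n}^{-1}(\omega_n)$ and $V_n=F_\theta^{-1}(\omega_n)$. For $A>\frac12$ his theorem gives an $\varepsilon>0$ with
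$$n^{1/2}(X_{n+1}-\theta)+cn^{-1/2}\sum_{k=1}^n(k/n)^{A-1}V_k=O(n^{-\varepsilon})\quad\text{a.s.}\tag{1.1}$$
For $A\le\frac12$ it gives almost sure convergence of $n^A(X_{n+1}-\theta)+c\sum_{k\le n}k^{A-1}V_k$.

When $A<\frac12$ the last series converges by itself. The second statement is then equivalent to the existence of
$$Z=\lim n^A(X_n-\theta)\quad\text{a.s.},$$
which goes back to Major and Révész (1973). It says nothing about the relation between $X_n$ and the $V_k$. The counterpart of (1.1) in this range would be
$$n^{1/2}\big(X_n-\theta-x_n(Z)\big)-cn^{-1/2}\sum_{k=n}^\infty(k/n)^{A-1}V_k=O(n^{-\varepsilon})\quad\text{a.s.},\tag{1.2}$$
with nonrandom functions $x_n$. We ask how far Kersting's theorem can be improved to (1.2).

Fluctuations of this type are known in smooth models. Heyde (1977) treated tails of convergent martingales. For the elephant random walk, whose regression function is linear, Kubota and Takei (2019) proved asymptotic normality about the limit, and Guérin, Laulin and Raschel (2023) proved that the limit has a density.

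The closest nonlinear result we know is due to Maulik, Roy and Sadhukhan (2024, Theorem 2.14). For generalized elephant random walks they obtain asymptotic normality and an iterated logarithm law about a polynomial in $Zn^{-A}$, assuming at least $1/(2A)$ derivatives. They list the distribution of the limit as an open problem. We know of no earlier example under Conditions 1–7 in which $\sigma>0$ and $Z$ has an atom.

We construct such examples and show that (1.2) fails for them. A converse theorem shows that their exponents cannot be improved.

## 2. Results

From now on $0<A<\frac12$ and $\sigma>0$. One further condition is needed.

CONDITION 8. $M$ is Hölder continuous of order $\kappa\in(0,1]$ in a neighbourhood of $\theta$.

We say that a process *admits no tail approximation* if the left side of (1.2) cannot be made to tend to zero even in probability. All Borel functions $x_n$ are allowed here, and so are all couplings of the process with an independent sequence $(V_k)$ of common law $H_\theta$.

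**THEOREM 1.** *Let $A,\beta,\kappa>0$ satisfy*
$$A(1+\beta)<\tfrac12,\qquad (1-A)\kappa<\tfrac12 .$$
*There is a family of two-point distributions with $\theta=0$, $\alpha=A$ and $\sigma=1$ that satisfies Conditions 1–8 with these $\beta,\kappa$ and some $\gamma>0$, and whose process with $c=1$, $X_1=1$ has the following properties.*

(i) *$Z$ is almost surely a nonzero dyadic rational.*

(ii) *$X_n=Zn^{-A}+O(n^{-1/2-\varepsilon})$ almost surely, for some $\varepsilon>0$.*

(iii) *The process admits no tail approximation.*

*If Condition 8 is not required, the same can be achieved with $\gamma=2$ and $Y_n=M(X_n)+\xi_n$, where $M$ is continuous and the $\xi_n$ are independent fair signs.*

The family in Theorem 1 is built by induction, and its $\gamma$ is small when Condition 8 is required. The next family is explicit and has $\gamma=1$.

**THEOREM 2.** *Let $A<\kappa<\min(\frac12,1-2A)$. For $0<x\le1$ put*
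$$\varphi(x)=\int_x^1y^{-1/A}\,dy,\qquad g(x)=-\tfrac A2\,x^{\kappa/A}\sin 2\pi\varphi(x),$$
*and put $g=0$ elsewhere. Let $H_x$ be the law of $g(x)+\xi$, where $\xi=\pm1$ has mean $A\max(-1,\min(x,1))$. Conditions 1–8 hold with this $\kappa$ and with $\theta=0$, $\alpha=A$, $\sigma=\gamma=1$, $A(1+\beta)=\kappa$.*

*Let $c=1$, and let the law of $X_1$ have support $\mathbb R$. Then there are $\varepsilon>0$ and an event of positive probability on which $Z=1$ and*
$$n^{1/2}(X_n-n^{-A})+n^{-1/2}\sum_{k=1}^{n-1}(k/n)^{A}V_k=O(n^{-\varepsilon})\quad\text{a.s.}\tag{2.1}$$
*The process admits no tail approximation.*

EXAMPLE. For $A=\frac15$ and $\kappa=\frac25$ the regression function on $(0,1]$ is
$$M(x)=\frac x5+\frac{x^2}{10}\cos\frac{\pi}{2x^4}.$$
Along the curve $x=n^{-A}$, one step of the process covers about one period of the cosine. The process can lock onto this curve, much as a forced oscillator locks in phase (Adler, 1946). Formula (2.1) is then (1.1) with $A+1$ in place of $A$. The limiting variance is $1/(1+2A)$, whereas (1.2) would give $1/(1-2A)$.

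**THEOREM 3.** *Assume Conditions 1–7, $A<\frac12$, $\sigma>0$, and one of the following:*

(a) *$A(1+\beta)>\frac12$;*

(b) *Condition 8 holds with $(1-A)\kappa>\frac12$;*

(c) *Condition 8 holds with $\kappa>\frac12$, $\gamma\ge1$, and $H_\theta$ has a finite third absolute moment.*

*Then $Z$ has a density, and (1.2) holds in Kersting's construction for some $\varepsilon>0$. The functions $n^Ax_n(z)-z$ tend to zero, and so do their Lipschitz constants on each of the half lines $z>0$ and $z<0$. In case* (a) *one may take $x_n(z)=zn^{-A}$.*

The approximation in case (a) is a routine linearization, included to show that the restriction on $\beta$ in Theorem 1 is the right one. Case (b) covers every $M$ that is Lipschitz near $\theta$. Together the theorems give the critical exponents.

**COROLLARY.** *Fix $A,\beta>0$ with $A(1+\beta)<\frac12$, and consider the processes with $\sigma>0$ that satisfy Conditions 1–8.*

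(i) *If $\kappa>1/(2-2A)$, then (1.2) holds and $Z$ has a density for all of them. If $\kappa<1/(2-2A)$, both assertions fail for some of them.*

(ii) *Suppose $A\le\frac14$, and admit only families with $\gamma\ge1$ and a finite third absolute moment at $\theta$. Then* (i) *holds with $\frac12$ in place of $1/(2-2A)$.*

## 3. Proofs of the theorems

There are seven steps. We take $\theta=0$, and all estimates are meant for large $n$. We write $\|f\|$ for the supremum norm.

**STEP 1.** Let $\mathcal F_n$ be generated by $X_1,\omega_1,\dots,\omega_{n-1}$. Put
$$B_n=\frac{\Gamma(n)}{\Gamma(n-A)},\quad a_n=\frac{cB_{n+1}}n,\quad U_n=B_nX_n,\quad T_n=\sum_{k\ge n}a_kV_k,\quad t_n=n^{A-1/2}.$$
Then $B_n=n^A(1+O(1/n))$ and $B_{n+1}(1-A/n)=B_n$. Hence $U_n\to Z$ and
$$U_{n+1}=U_n-a_n(Y_n-\alpha X_n).\tag{3.1}$$
By the strong law, $\sum_{k\ge n}k^{A-2}|V_k|=O(n^{A-1})$ a.s. To prove (1.2) it is therefore enough to show that
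$$X_n=x_n(Z)+T_n/B_n+O(n^{-1/2-\varepsilon})\quad\text{a.s.}\tag{3.2}$$

The density argument in the following lemma adapts the method of Fournier and Printems (2010) and Debussche and Romito (2014).

**LEMMA 3.1.** *Let $0<\delta<\frac12$. Let $b_n$ be nonrandom functions and $e_n$ be $\mathcal F_{n+1}$-measurable variables such that*
$$\sum_{k\ge n}(\|b_k\|+\operatorname{Lip}b_k)\le Cn^{-\delta},\qquad |E(e_n\mid\mathcal F_n)|\le Cn^{-1/2-\delta},\qquad Ee_n^2\le Cn^{-2\delta}.$$
*Let $S_n$ be $\mathcal F_n$-measurable, and let $\Lambda$ be an event on which*
$$S_{n+1}=S_n+b_n(S_n)-a_n(V_n+e_n)\tag{3.3}$$
*for all large $n$. Then $S=\lim S_n$ exists a.s. on $\Lambda$, and the measure $P(\Lambda\cap\{S\in\cdot\})$ is absolutely continuous. Moreover,*
$$S_n=\Psi_n^{-1}(S)+T_n+O(t_nn^{-\delta/2}),\qquad T_n=O(t_nn^{\delta/2})\qquad\text{a.s. on }\Lambda.\tag{3.4}$$
*Here $\Psi_n$ is a nonrandom bijection, and $\Psi_n-\mathrm{id}$ has norm and Lipschitz constant $O(n^{-\delta})$. If all $b_k$ vanish, then $\Psi_n=\mathrm{id}$.*

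PROOF. For each $N$, define a process on the whole space by starting (3.3) from $S_N$. At every point of $\Lambda$, one of these countably many processes eventually equals $(S_n)$. We may thus assume that (3.3) holds everywhere from a fixed time on.

Let $\Psi_n(y)$ be the limit of the orbit $y_n=y$, $y_{k+1}=y_k+b_k(y_k)$. The bounds on $\Psi_n-\mathrm{id}$ follow from those on the $b_k$. They imply that $\Psi_n$ is a bijection whose inverse obeys the same bounds.

Put
$$T_n^*=\sup_m\Big|\sum_{k=n}^ma_kV_k\Big|,\qquad e_n^*=\sup_m\Big|\sum_{k=n}^ma_ke_k\Big|.$$
Split $e_k$ into its conditional mean and a martingale difference. Both series then converge a.s., so $S$ exists. Doob's inequality gives $ET_n^*=O(t_n)$ and $Ee_n^*=O(t_nn^{-\delta})$.

For the orbit with $y_n=S_n$, Gronwall's inequality gives $\sup_{k\ge n}|S_k-y_k|\le C(T_n^*+e_n^*)$. Summing (3.3), we obtain
$$|S-\Psi_n(S_n)+T_n|\le C(n^{-\delta}T_n^*+e_n^*).\tag{3.5}$$
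For $n\ge m$ we have $T_n^*\le2T_m^*$ and $e_n^*\le2e_m^*$. Markov's inequality and the Borel–Cantelli lemma along the powers of two now give $T_n^*=O(t_nn^{\delta/2})$ and $e_n^*=O(t_nn^{-\delta/2})$ a.s. Applying $\Psi_n^{-1}$ in (3.5) proves (3.4).

For absolute continuity, take a Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$K_j(x)=2^{j+1}K(2^{j+1}x)-2^jK(2^jx).$$
The law $\mu$ of $S$ equals $\mu*K+\sum_{j\ge0}\mu*K_j$ as a distribution. It suffices to show that $\sum_j\|\mu*K_j\|_1<\infty$.

Choose $n=n(j)$ with $2^jt_n\asymp n^{\delta/2}$, and put $f(x)=EK_j(x+T_n)$. Since $T_n$ is independent of $S_n$ and $\|K_j'\|_1=O(2^j)$, (3.5) gives
$$\|\mu*K_j\|_1\le Cn^{-\delta/2}+\|f\|_1 .$$
By Chebyshev's inequality, $\int_{|x|>1}|f|=O(t_n^2+2^{-j})$.

The transform of $K_j$ is supported in $2^j\le|u|\le2^{j+2}$. There $\sup_{k\ge n}|u|a_k\to0$, so that for some $c'>0$
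$$|Ee^{iuT_n}|\le\exp\Big(-\tfrac14\sigma^2u^2\sum_{k\ge n}a_k^2\Big)\le\exp(-c'n^\delta).$$
Fourier inversion gives $\|f\|\le C2^j\exp(-c'n^\delta)$. All these bounds are summable, because $n(j)$ grows geometrically. ∎

**STEP 2.** We prove Theorem 3(a). We also show that Conditions 1–7, with $A<\frac12$ and $\sigma>0$, always imply
$$P(Z=0)=0.\tag{3.6}$$

Let $r(1+\beta)>\frac12$ and $\Lambda_r=\{X_n=O(n^{-r})\}$. Take $S_n=U_n$, $b_n=0$ and
$$e_n=(Y_n-\alpha X_n-V_n)\,1\{|X_n|\le n^{-r}\log n\}.$$
By Conditions 6 and 7 and (3.1), Lemma 3.1 applies on $\Lambda_r$ for small $\delta$. In case (a) we may take $r=A$. Then $P(\Lambda_r)=1$, which gives the density and (3.2).

In general, choose $r\in(A,\frac12)$ with $r(1+\beta)>\frac12$. On $\{Z=0\}$,
$$U_n=\sum_{k\ge n}a_k(M(X_k)-\alpha X_k)+\sum_{k\ge n}a_k(Y_k-M(X_k)).$$
The series $\sum k^{r-A}a_k(Y_k-M(X_k))$ converges a.s. by Condition 4. By partial summation, the second sum above is $O(n^{A-r})$. Consequently, if $X_n=O(n^{-s})$ with $s\ge A$, then $X_n=O(n^{-\min(s(1+\beta),r)})$.

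Starting from $s=A$, finitely many repetitions show that $\{Z=0\}\subset\Lambda_r$ a.s. On $\Lambda_r$ the limit has no atoms, so (3.6) follows.

**STEP 3.** We collect three tools for the examples.

First, let $d_k$ be martingale differences with $|d_k|\le c_k$. Let $c_k,r_k$ and $\lambda>0$ be constants with $\lambda c_k^2\le2r_k$ for $k\ge m$. Then
$$P\Big(\Big|\sum_{k=m}^{n-1}d_k\Big|\ge\sum_{k=m}^{n-1}r_k+t\ \text{ for some }n>m\Big)\le2e^{-\lambda t}.\tag{3.7}$$
Indeed, $\exp(\pm\lambda\sum d_k-\lambda\sum r_k)$ are supermartingales by Hoeffding's lemma.

Second, let $1<p<q$, and let $g$ be continuous and vanish for $|x|\ge1$. If
$$|g(x)|\le C|x|^p,\qquad |g'(x)|\le C|x|^{p-q}\qquad(0<|x|<1),\tag{3.8}$$
then $g$ is Hölder of order $p/q$. For $0\le x<y\le1$, use the first bound when $y-x\ge x^q$ and the second otherwise. The negative half line is treated in the same way.

Third, a fixed continuous function of the position can imitate a rule that depends on time and on the whole past.

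**LEMMA 3.2.** *Let $M_0$ and $u_n(x_1,\dots,x_n)$, $n\ge1$, be real functions, and let $i\in\{0,1\}$. Let $\rho$ be continuous, zero at $0$ and positive elsewhere. There is a continuous $h$ with $|h|\le\rho$ and the following property. For every sequence of signs $\xi_n$, the recursion*
$$X_1=1,\qquad X_{n+1}=X_n-n^{-1}\big(M_0(X_n)+\xi_n+h(X_n)\xi_n^{\,i}\big)$$
*avoids $0$, and it satisfies $|h(X_n)-u_n(X_1,\dots,X_n)|\le2^{-n}$ whenever*
$$|X_n|<n^{-A/2}\quad\text{and}\quad|u_n(X_1,\dots,X_n)|<\rho(X_n).\tag{3.9}$$

PROOF. We construct continuous functions $h_0=0,h_1,\dots$ with $|h_n|<\rho$ off $0$. The induction hypothesis is that the $2^n-1$ positions at times $1,\dots,n$, computed with $h_{n-1}$ for all choices of signs, are distinct and nonzero. In particular, each position determines its past.

To each position $x$ at time $n$ assign a value of modulus less than $\rho(x)$. The value is to be within $2^{-n}$ of $u_n$ if (3.9) holds, and within $2^{-n}$ of $h_{n-1}(x)$ otherwise. The admissible assignments contain a nonempty open set.

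Each successor of $x$ is a nonconstant affine function of the value assigned to $x$, and the two successors are different functions. By avoiding finitely many hyperplanes, we can make all positions at time $n+1$ distinct from each other, from the earlier positions and from $0$.

Obtain $h_n$ by adding to $h_{n-1}$ tent functions that produce the assigned values. Take their supports disjoint, away from $0$ and from the positions at times before $n$, and so narrow that $|h_n|<\rho$ off $0$. For positions satisfying (3.9), also take the support inside $\{|x|<n^{-A/2}\}$.

Then $|h_n-h_{n-1}|\le2^{-n}$ on $\{|x|\ge n^{-A/2}\}$. Hence $h_n$ converges locally uniformly off $0$. The limit $h$ is continuous at $0$ because $|h|\le\rho$. No assigned value is changed at a later stage, so $h$ has the required property. ∎

**STEP 4.** We prove (i) and (ii) of Theorem 1. The idea is to vary the error variance slightly, in phase with an oscillation of $M$. This produces a drift whose sign we can choose.

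a) *The family.* Choose $\eta\in(0,A/2]$ so small that
$$p=(\tfrac12-\eta)/A,\qquad q=(1-A+\eta)/A$$
satisfy $p\ge1+\beta$ and $p/q\ge\kappa$. Put
$$\psi(x)=\frac{|x|^{1-q}-1}{q-1},\qquad g(x)=\tfrac A2|x|^p\sin\psi(x)\,1\{0<|x|\le1\},\qquad M(x)=Ax+g(x).$$

Let $\ell_j=2^{-\lfloor j(1/2-A)\rfloor}$. Let $z_j$ be the multiple of $\ell_j$ nearest to $U_{2^j}$, taking the smaller one in a tie. For $n$ in the block $[2^j,2^{j+1})$, put $\chi_n=1$ if $U_n\ge z_j$ and $\chi_n=-1$ otherwise. Thus $\chi_n$ is a function of $X_1,\dots,X_n$.

Apply Lemma 3.2 with $M_0=M$, $i=1$ and
$$\rho(x)=\tfrac12\min(1,|x|^{\eta/(4A)}),\qquad u_n=\big(1-\chi_nn^{-\eta/2}\sin\psi(X_n)\big)^{1/2}-1 .$$
Let $H_x$ be the law of $M(x)+(1+h(x))\xi$, with $\xi$ a fair sign.

Conditions 1–6 hold because $g$ and $h$ are continuous, $|h|\le\frac12$, and $|g(x)|\le\frac A2\min(|x|,|x|^p)$. The quantity in Condition 7 equals $M(x)^2+h(x)^2$, so we may take $\gamma=\eta/(2A)$. Condition 8 follows from (3.8).

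By (3.6), $|X_n|\asymp n^{-A}$ a.s. In the rest of this step, constants may depend on the path. Condition (3.9) holds for large $n$, so $s_n=1+h(X_n)$ satisfies
$$s_n^2=1-\chi_nn^{-\eta/2}\sin\psi(X_n)+O(2^{-n}).\tag{3.10}$$
Also $|X_n|^p\asymp n^{-1/2+\eta}$ and $|X_n|^q\asymp n^{A-1-\eta}$.

b) *The effective drift.* For $l=1,2$ put
$$f_l(x)=|x|^pe^{\mathrm il\psi(x)},\qquad G_l(x)=-l^{-2}|x|^{2q}f_l(x).$$
Since $|\psi'(x)|=|x|^{-q}$, near $0$ we have
$$G_l''=f_l+O(|x|^{p+q-1}),\qquad G_l^{(r)}=O(|x|^{p+(2-r)q})\quad(0\le r\le3).$$
Between $X_n$ and $X_{n+1}$, therefore,
$$G_l=O(n^{-3/2-\eta}),\quad G_l'=O(n^{A-3/2}),\quad G_l''=f_l+O(n^{-1/2}),\quad G_l'''=O(n^{1/2}).$$
Now $X_{n+1}-X_n=-n^{-1}(s_n\xi_n+O(n^{-A}))$. Taylor's formula gives
$$s_n^2f_l(X_n)=2n^2\big(G_l(X_{n+1})-G_l(X_n)\big)+2nG_l'(X_n)s_n\xi_n+O(n^{-1/2}).\tag{3.11}$$
Write $g=s_n^2g+(1-s_n^2)g$, and use (3.10) and $2\sin^2\psi=1-\cos2\psi$. This gives
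$$g(X_n)=\tfrac A2\operatorname{Im}\big(s_n^2f_1(X_n)\big)+\tfrac A4\chi_nn^{-\eta/2}\Big(|X_n|^p-\operatorname{Re}\big(s_n^2f_2(X_n)\big)\Big)+O(n^{-1/2}).\tag{3.12}$$

Suppose that $\chi_k=\chi$ for $m\le k<n$. Insert (3.11) and (3.12) in (3.1), and sum the differences of $G_l$ by parts. The weights $k^2a_k$ and $k^{2-\eta/2}a_k$ are $O(k^{A+1})$, with increments $O(k^A)$. Hence
$$U_n-U_m=-\sum_{k=m}^{n-1}a_k\Big(\zeta_k\xi_k+\tfrac A4\chi k^{-\eta/2}|X_k|^p+O(k^{-1/2})\Big)+O(t_mm^{-\eta}),$$
where
$$\zeta_k=s_k\Big(1+Ak\operatorname{Im}G_1'(X_k)-\tfrac A2\chi_kk^{1-\eta/2}\operatorname{Re}G_2'(X_k)\Big).$$
The variable $\zeta_k$ is $\mathcal F_k$-measurable and tends to $1$.

Apply (3.7) to $d_k=a_k\zeta_k\xi_k1\{|\zeta_k|\le2\}$, with
$$r_k=k^{A-3/2+\eta/3},\qquad\lambda=m^{\eta/4}/t_m,\qquad t=t_mm^{-\eta/5}.$$
The resulting bounds $2\exp(-m^{\eta/20})$ are summable. The drift $a_kk^{-\eta/2}|X_k|^p$ has order $k^{A-3/2+\eta/2}$, which dominates both $r_k$ and $a_kk^{-1/2}$. So almost surely, for all large $m$,
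$$\chi(U_n-U_m)\le-\sum_{k=m}^{n-1}r_k+2t_mm^{-\eta/5}\quad\text{whenever }\chi_m=\dots=\chi_{n-1}=\chi .\tag{3.13}$$

c) *The targets stop moving.* In block $j$ we have $t_n\asymp\ell_j$. Suppose that $\chi_n$ had a constant value $\chi$ on this block. Between its first and last indices, the left side of (3.13) would be at least $-\ell_j$. But the sum of the $r_k$ has order $\ell_j2^{j\eta/3}$. Thus the sign changes within every sufficiently late block.

At a sign change $m$ within block $j$,
$$|U_m-z_j|\le|U_m-U_{m-1}|=O(m^{A-1}).$$
Apply (3.13) from the most recent sign change. From the first change in the block up to and including $n=2^{j+1}$, we obtain
$$|U_n-z_j|=O(t_nn^{-\eta/5}).\tag{3.14}$$
This is $o(\ell_{j+1})$, and $z_j$ is a multiple of $\ell_{j+1}$. Hence $z_{j+1}=z_j$ for large $j$. The common value is $Z$, which with (3.6) proves (i).

Once the target is constant, every large $n$ has a sign change in $[n/4,n]$. Therefore (3.14) holds for all large $n$, which proves (ii).

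d) *Additive errors.* Use Lemma 3.2 with
$$M_0(x)=Ax,\quad i=0,\quad\rho(x)=\tfrac A2\min(|x|,|x|^{1+\beta}),\quad u_n=\chi_nn^{-1/2+\eta/2}.$$
The translation family with $M(x)=Ax+h(x)$ satisfies Conditions 1–7 with $\gamma=2$. Since $A(1+\beta)\le\frac12-\eta$, (3.6) again gives (3.9) for large $n$. Thus
$$U_{n+1}-U_n=-a_n\big(\xi_n+\chi_nn^{-1/2+\eta/2}+O(2^{-n})\big).$$
The same application of (3.7) yields (3.13), and part c) applies unchanged.

**STEP 5.** We turn to Theorem 2. Conditions 1–6 are immediate. The quantity in Condition 7 is at most $2g(x)^2+4A|x|$. Condition 8 follows from (3.8) with $p=\kappa/A$ and $q=1/A$.

Write $Y_n=g(X_n)+\xi_n$ and $\bar\xi_n=\xi_n-E(\xi_n\mid\mathcal F_n)$. Fix $\varepsilon>0$ with
$$3\varepsilon<\min(\kappa-A,\ \tfrac12-\kappa,\ 1-2A-\kappa).$$
For large $N$ let
$$E_N=\big\{|X_N-N^{-A}|<N^{-1/2},\ \operatorname{dist}(\varphi(X_N),\mathbb Z)<\tfrac18\big\}.$$
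These conditions describe a nonempty open set of values of $X_N$. Each sign $\xi_k$ equals $1$ with conditional probability at least $\frac14$. When the first $N-1$ signs equal $1$, $X_N$ is a continuous function of $X_1$. This function is onto, since it differs boundedly from the identity. Hence $P(E_N)>0$.

We work on $E_N$, with $l$ the integer nearest to $\varphi(X_N)$. Define the displacement and the phase by
$$\Delta_n=X_n-n^{-A},\qquad\vartheta_n=\varphi(X_n)-l-\sum_{k=N}^{n-1}\xi_k .$$
Note that $\vartheta_n\equiv\varphi(X_n)$ modulo $1$. Let $\nu$ be the first $n\ge N$ at which $|\Delta_n|>n^{-1/2+\varepsilon}$ or $|\vartheta_n|>\frac14$. Constants in the following estimates are nonrandom and independent of $N$.

For $N\le n<\nu$,
$$\delta_n:=n^{-1}X_n^{-1/A}-1=-A^{-1}n^A\Delta_n+O(n^{2A-1+2\varepsilon})=O(n^{A-1/2+\varepsilon}).$$
Taylor's formula gives
$$\varphi(X_{n+1})-\varphi(X_n)=(1+\delta_n)(\xi_n+g(X_n))+O(n^{A-1}).$$
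Both $\delta_nAX_n+\Delta_n$ and $\delta_ng(X_n)$ are $O(n^{-1/2-\varepsilon})$. Since $\xi_n=\bar\xi_n+AX_n$, we obtain
$$\vartheta_{n+1}-\vartheta_n=\delta_n\bar\xi_n-\Delta_n+g(X_n)+O(n^{-1/2-\varepsilon}).\tag{3.15}$$
The recursion itself gives
$$\Delta_{n+1}-\Delta_n=-n^{-1}\big(A\Delta_n+g(X_n)+\bar\xi_n\big)+O(n^{-2}).$$
The term $g(X_n)$ cancels in $W_n=\Delta_n+\vartheta_n/n$, and
$$W_{n+1}=\Big(1-\frac{A+1}n\Big)W_n-\frac{(1-\delta_n)\bar\xi_n}n+O(n^{-3/2-\varepsilon}).$$
Multiply by $(n+1)^{A+1}$ and sum. For $N\le n\le\nu$ this gives
$$n^{1/2}\Delta_n=(N/n)^{A+1/2}N^{1/2}W_N-n^{-1/2}\sum_{k=N}^{n-1}(k/n)^A(1-\delta_k)\bar\xi_k+O(n^{-\varepsilon}),\tag{3.16}$$
where $|N^{1/2}W_N|\le2$. We now bound, conditionally on $E_N$, the probabilities of the two ways of stopping.

a) Suppose that $\nu=n$ and $|\Delta_n|>n^{-1/2+\varepsilon}$. Then the middle term of (3.16) exceeds $n^\varepsilon/2$ in modulus. Azuma's inequality for the stopped sum bounds the probability by $2\exp(-n^{2\varepsilon}/128)$.

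b) Suppose that $\nu=n$ and $\vartheta_n>\frac14$. Let $m-1\ge N$ be the last earlier time at which the phase is below $\frac18$. The increments in (3.15) are smaller than $\frac1{16}$ in modulus, so $\vartheta_m<\frac3{16}$.

For $m\le k<n$ we have $\sin2\pi\vartheta_k\ge2^{-1/2}$, hence $g(X_k)\le-\frac A3k^{-\kappa}$. Since $\Delta_k=o(k^{-\kappa})$, (3.15) gives
$$\sum_{k=m}^{n-1}\delta_k\bar\xi_k\ge\frac A4\sum_{k=m}^{n-1}k^{-\kappa}+\frac1{16}.$$
The case $\vartheta_n<-\frac14$ is symmetric. Because $2A-1+3\varepsilon<-\kappa$, we may apply (3.7) with $\lambda=m^\varepsilon$ to $\delta_k\bar\xi_k1\{k<\nu\}$. For each $m$ the probability is at most $2\exp(-m^\varepsilon/16)$.

Both bounds are summable. We can therefore fix $N$ so large that $L=E_N\cap\{\nu=\infty\}$ has positive probability. On $L$ we have $Z=1$.

It remains to introduce the $V_k$. For $N\le k<\nu$ we have $P(\xi_k\ne V_k\mid\mathcal F_k)=AX_k/2$. Thus the martingale differences
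$$d_k=\big((1-\delta_k)\bar\xi_k-V_k\big)1_{E_N\cap\{k<\nu\}},\qquad k\ge N,$$
satisfy $Ed_k^2=O(k^{-4\varepsilon'})$ for some $\varepsilon'\in(0,\varepsilon]$. So $\sum k^{-1/2+\varepsilon'}d_k$ converges a.s. Kronecker's lemma gives $\sum_{N\le k<n}k^Ad_k=o(n^{A+1/2-\varepsilon'})$. Together with (3.16), this proves (2.1) on $L$, with exponent $\varepsilon'$.

**STEP 6.** We show that none of the examples admits a tail approximation. For independent fair signs $V_k$, the central limit theorem gives
$$n^{-1/2}\sum_{k<n}(k/n)^AV_k\Rightarrow N\Big(0,\frac1{1+2A}\Big),\qquad n^{-1/2}\sum_{k\ge n}(k/n)^{A-1}V_k\Rightarrow N\Big(0,\frac1{1-2A}\Big).$$
Both limits persist after conditioning on any event $L$ of positive probability. This is mixing in the sense of Rényi (1958). To see it, approximate $P(L\mid V_1,V_2,\dots)$ in $L^1$ by $P(L\mid V_1,\dots,V_m)$, and note that the first $m$ signs are negligible in both sums.

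In each example there is an event $L$ of positive probability, determined by the process, on which $Z$ equals a constant $z$, and given which
$$n^{1/2}(X_n-zn^{-A})\Rightarrow N(0,v).$$
In Theorem 1 take $L=\{Z=z\}$ for an atom $z$; then $v=0$. In Theorem 2 take the event of Step 5; then $v=1/(1+2A)$.

Suppose that the left side of (1.2) tends to zero in probability under some coupling. On $L$, the variable $n^{1/2}(X_n-zn^{-A})$ then differs from the normalized tail sum by a constant depending on $n$ and a term tending to zero in probability. The two limiting conditional characteristic functions must have the same modulus. This forces $v=1/(1-2A)$, a contradiction. Theorems 1 and 2 are proved.

**STEP 7.** We prove cases (b) and (c) of Theorem 3. We remove the rough part of the drift by a change of variable, in the spirit of Zvonkin (1974) and of the Poisson equation method (Benveniste, Métivier and Priouret, 1990). By (3.6) and reflection, it is enough to work on $\{Z>0\}$.

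In this step $\lesssim$ denotes inequality up to a nonrandom factor $C(\log n)^C$, and $[f]$ is the Hölder seminorm of order $\kappa$.

a) *The corrector.* For $2^j\le n<2^{j+1}$, let $\pi_n$ be the nearest-point projection of $\mathbb R$ onto
$$I_n=[\,j^{-1}2^{-jA},\ j2^{-jA}\,].$$
On $\{Z>0\}$ we have $X_n\in I_n$ for all large $n$. Put $M_n=M\circ\pi_n$, $g_n=M_n-\alpha\pi_n$ and $D_n=c\sigma^2/(2n)$. Then
$$n^{-A}\lesssim M_n\lesssim n^{-A},\qquad\|g_n\|\lesssim n^{-A(1+\beta)},\qquad[M_n]+[g_n]\lesssim1 .$$

For $D>0$ and bounded continuous $f$, the equation $Dv'-M_nv=f$ has exactly one bounded solution, namely
$$v(x)=-\frac1D\int_x^\infty f(y)\exp\Big(-\frac1D\int_x^yM_n\Big)dy .$$
It satisfies
$$\|v\|\le\|f\|/\inf M_n\lesssim n^A\|f\|.\tag{3.17}$$
Let $v_n$ be the solution for $D=D_n$ and $f=g_n$. Then
$$\|v_n\|\lesssim n^{-A\beta},\qquad\|D_nv_n'\|\lesssim n^{-A(1+\beta)}.$$

The difference $v_n(\cdot+h)-v_n$ solves the same equation with right side
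$$g_n(\cdot+h)-g_n+\big(M_n(\cdot+h)-M_n\big)v_n(\cdot+h).$$
So (3.17) gives $[v_n]\lesssim n^A$. From $D_nv_n'=M_nv_n+g_n$ we then get $[D_nv_n']\lesssim1$. Comparing $v_n'$ with a difference quotient of step $h>0$ shows that $\|D_nv_n'\|\lesssim h^\kappa+n^{A-1}h^{\kappa-1}$. Taking $h=n^{A-1}$, we have
$$\|D_nv_n'\|\lesssim n^{-(1-A)\kappa},\qquad[D_nv_n']\lesssim1.\tag{3.18}$$

If $n$ is not a power of two, then $\pi_n=\pi_{n-1}$. In that case $v_n-v_{n-1}$ solves the equation with $D=D_n$ and right side $n^{-1}D_{n-1}v_{n-1}'$. Thus
$$\|v_n-v_{n-1}\|\lesssim n^{-1-A\beta}+n^{-A\beta}\,1\{n\text{ is a power of two}\}.\tag{3.19}$$

b) *The transformed process.* Put
$$w_n(x)=\int_0^xv_n,\qquad\Phi_n(x)=B_n\big(x+w_{n-1}(x)\big),\qquad S_n=\Phi_n(X_n).$$
Then $\Phi_n$ is a bijection, $\|\Phi_n'/B_n-1\|\lesssim n^{-A\beta}$, and $S_n\to Z$. By (3.1), equation (3.3) holds whenever $X_n\in I_n$, with
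$$b_n=(B_{n+1}w_n-B_nw_{n-1})\circ\pi_n\circ\Phi_n^{-1},$$
$$e_n=\Big(Y_n-\alpha X_n-V_n-\frac nc\big(w_n(X_{n+1})-w_n(X_n)\big)\Big)1\{X_n\in I_n\}.$$
Since $w_n(0)=0$, (3.19) and the bound on $\|v_n\|$ give
$$\sum_{k\ge n}(\|b_k\|+\operatorname{Lip}b_k)\lesssim n^{-A\beta}.$$
Conditions 4 and 7 give $Ee_n^2\lesssim n^{-A\gamma}+n^{-2A\beta}$.

c) *The conditional mean.* Condition on $\mathcal F_n$, with $X_n=x\in I_n$, and write $E_n$ for the conditional expectation. Put
$$R(y)=\frac nc\big(w_n(x-cy/n)-w_n(x)\big)+yv_n(x).$$
Then $R(0)=R'(0)=0$ and $R''(y)=2\sigma^{-2}D_nv_n'(x-cy/n)$. By (3.18),
$$\|R''\|\lesssim n^{-(1-A)\kappa},\qquad[R'']\lesssim n^{-\kappa}.$$
The equation for $v_n$ yields
$$E_ne_n=g_n(x)+M_n(x)v_n(x)-E_nR(Y_n)=\tfrac12\sigma^2R''(0)-E_nR(Y_n).$$
This is $\lesssim n^{-(1-A)\kappa}$ in modulus, which suffices in case (b).

In case (c), the Cauchy–Schwarz inequality and Condition 7 with $\gamma\ge1$ give
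$$E_n|R(Y_n)-R(V_n)|\le\|R''\|\,E_n\big(|Y_n-V_n|(|Y_n|+|V_n|)\big)\lesssim n^{-(1-A)\kappa-A/2}.$$
The moment assumption gives
$$\big|E_nR(V_n)-\tfrac12\sigma^2R''(0)\big|\le[R'']\,E|V_1|^{2+\kappa}\lesssim n^{-\kappa}.$$
Both exponents exceed $\frac12$ when $\kappa>\frac12$.

In either case Lemma 3.1 applies on $\{Z>0\}$ for some small $\delta<A\beta$. It gives the absolute continuity. For $z>0$ define $x_n(z)=\Phi_n^{-1}(\Psi_n^{-1}(z))$. The bounds on $\Phi_n$ and $\Psi_n$ give the stated properties of $x_n$. Finally, $(\Phi_n^{-1})'=B_n^{-1}(1+O(n^{-\delta}))$ uniformly, so applying $\Phi_n^{-1}$ to (3.4) gives (3.2) with $\varepsilon=\delta/2$. Theorem 3 is proved. ∎

REMARK. We have not treated equality at the thresholds. Nor do we claim that $\frac12$ remains the critical exponent under the assumptions of Corollary (ii) when $A>\frac14$. In that range Theorem 3(c) gives only an upper bound for it.
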